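\documentclass[a4paper,11pt,reqno]{amsart}

\usepackage[margin=25mm]{geometry}
\usepackage{amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\prob}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ND}{\mathcal N}
\newcommand{\real}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\FF}{\mathcal F}
\newcommand{\HH}{\mathcal H^2}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\Op}{O_{\prob}}
\newcommand{\op}{o_{\prob}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\av}{av}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}
\title[Efficient estimation in the tempered fractional Vasicek model]{Optimal rates and efficient drift estimators in the non-ergodic Vasicek model driven by tempered fractional Brownian motion}
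\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the best possible accuracy of drift estimation in the non-ergodic Vasicek model driven by a tempered fractional Brownian motion, and we attain it with explicit estimators that do not use the parameters of the noise. Both least-squares estimators studied by Mishura, Ralchenko and Dehtiar (arXiv:2406.02800) are improved: the rate for the intercept rises from $T$ to $T^{3/2}$, and the Cauchy-type limit for the slope has a strictly smaller scale. Observations with step $\Delta$ are also covered. They are asymptotically as informative as a continuous record if and only if $T\Delta^{H+1/2}\to0$.
\end{abstract}

\maketitle

\section{Introduction}

Our purpose is to determine how accurately the drift of the non-ergodic tempered fractional Vasicek model can be estimated, and to construct estimators with this accuracy. The model is
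\begin{equation}\label{eq:model}
dY_t=(a+bY_t)\,dt+\sigma\,dB_{H,\lambda}(t),\quad t\ge0,\quad Y_0=y_0,
\end{equation}
where $a,y_0\in\real$, $b,\sigma>0$, and $B_{H,\lambda}$ is the tempered fractional Brownian motion (TFBM) of \cite{TFBM} with parameters $H,\lambda>0$. Strongly consistent least-squares estimators $\hat a_T$, $\hat b_T$, based on a continuous record on $[0,T]$, were proposed in \cite{MR24}. Mishura, Ralchenko and Dehtiar \cite[Theorem~2.1]{MRD} proved that
\begin{equation}\label{eq:old}
T(\hat a_T-a)\dto\ND\Bigl(0,\frac{2\sigma^2\Gamma(2H)}{(2\lambda)^{2H}}\Bigr),
\qquad
e^{bT}(\hat b_T-b)\dto 2b\sigma\beta\,\frac{\eta_2}{\eta_3}.
\end{equation}
Here $\eta_2\simeq\ND(0,1)$ and $\eta_3\simeq\ND(y_0+\frac ab,\sigma^2\beta^2)$ are independent, and $\beta=\beta_{H,\lambda,b}$ is a constant recalled below. They also showed that the two estimators are not asymptotically independent.

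We prove that neither limit in \eqref{eq:old} is optimal. Our estimator of $a$ converges at the rate $T^{3/2}$, our estimator of $b$ has a strictly smaller limiting scale, and the two are asymptotically independent. They are computed without knowledge of $\sigma$, $H$ and $\lambda$. We then establish local asymptotic mixed normality (LAMN), which shows that no further improvement is possible in the local minimax sense, even when these three parameters are known.

All results hold for every $H>0$, and also for observations with a step $\Delta$ that may depend on $T$. The optimal error for $a$ is then of order $T^{-3/2}+T^{-1/2}\Delta^{H+1/2}$. We find the exact constant in every regime, including the critical one.

The proofs rest on writing $Y$ as the sum of an exponential trend, a constant and a stationary process. The spectral density of this process has a double zero at the origin, which produces the rate $T^{3/2}$. Sampling fills in the zero through aliasing, which produces the transition in $\Delta$.

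Several related problems have been studied. Least-squares estimation in non-ergodic Vasicek models with other Gaussian noises is treated in \cite{ChenGaoLi,EsSebaiy}. For fractional Brownian noise, maximum likelihood estimators are analysed in \cite{LR19,TXY}, and efficiency in the ergodic rough case in \cite{ChibaTakabatake}. For tempered noise, a strongly consistent estimator in the Ornstein--Uhlenbeck model is announced in \cite{PR25}. El Omari and Nadarajah \cite{ElOmari} consider a discretely observed TFBM with linear drift, that is, the case where $b=0$ is known. They estimate the drift at the rate $T$, and the noise parameters by a method of moments. We know of no earlier lower bound for the model \eqref{eq:model}.

Some of our tools come from time series analysis. The separate roles of the two ends of an explosive trajectory go back to Anderson \cite{Anderson}; see \cite{Blumensaat} for dependent innovations. Vitale \cite{Vitale} showed that parabolic weights estimate the mean of a stationary sequence efficiently when its spectral density has a double zero at the origin. Extensions are given in \cite{Adenstedt} and surveyed in \cite{Ginovyan}. Our weights reduce to his for a continuous record, but in general we have to handle spectral densities that change with $T$. The critical regime resembles a moving average with a root near unity, cf.\ \cite{DavisSong}, and the order of the aliasing term is known from \cite{BFK}. The bound for $b$ comes from an extremal problem of Szeg\H o type, as in classical prediction theory.

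The paper is organized as follows. Section~\ref{sec:main} defines the estimators and states the main theorem. Section~\ref{sec:proofs} contains the proofs. Appendix~\ref{app:tuning} estimates the one tuning parameter that depends on the noise. Appendix~\ref{app:facts} states the classical results that we use.

\section{Model description and main result}\label{sec:main}

\subsection{Tempered fractional Brownian motion and the solution}
Put $\kappa=H+\frac12$ and let $W$ be a two-sided Wiener process. The definition in \cite{TFBM} can be written as
\[
B_{H,\lambda}(t)=X_t-X_0,\qquad X_t=\int_{-\infty}^te^{-\lambda(t-s)}(t-s)^{\kappa-1}\,dW_s .
\]
The Gaussian process $X$ is stationary, and we take its continuous version. Set
\[
S_t=X_t-b\int_t^\infty e^{b(t-s)}X_s\,ds .
\]
The kernel of $X$ has the Fourier transform $\Gamma(\kappa)(\lambda+i\omega)^{-\kappa}$. Hence $S$ is a centered stationary Gaussian process with covariance
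\begin{equation}\label{eq:f}
R(t)=\frac1{2\pi}\int_\real e^{i\omega t}f(\omega)\,d\omega,\qquad
f(\omega)=\frac{\Gamma(\kappa)^2\,\omega^2}{(b^2+\omega^2)(\lambda^2+\omega^2)^{\kappa}} .
\end{equation}
Shifting the line of integration inside the strip $|\operatorname{Im}\omega|<b\wedge\lambda$ shows that $R$ decays exponentially. Since $dS_t=bS_t\,dt+dX_t$, the solution of \eqref{eq:model} is
\begin{equation}\label{eq:Y}
Y_t=\zeta e^{bt}+N_t,\qquad N_t=\sigma S_t-\mu,\qquad \mu=\frac ab,\qquad \zeta=y_0-N_0 .
\end{equation}
We have $S_0=-b\int_0^\infty e^{-bs}B_{H,\lambda}(s)\,ds$, so by \cite[Lemma~3.3]{MRD} the constant in \eqref{eq:old} is given by $\beta^2=R(0)$. Thus $\zeta\simeq\ND(y_0+\frac ab,\sigma^2\beta^2)$, and $\zeta\ne0$ a.s.

\subsection{Observations and estimators}
Let $T\to\infty$ along a sequence, and let the step $\Delta=\Delta_T\ge0$ satisfy
\begin{equation}\label{eq:mesh}
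\Delta_T\to\Delta_*\in[0,\infty).
\end{equation}
If $\Delta>0$, put $\TT=\Delta\mathbb Z$, assume that $T\in\TT$, and let $\nu$ give the mass $\Delta$ to each point of $\TT$. The value $\Delta=0$ stands for a continuous record; then $\TT=\real$ and $\nu$ is Lebesgue measure. We observe $Y$ on $\TT_T=\TT\cap[0,T]$. The law of the observation is denoted by $\prob^T_\theta$, where $\theta=(a,b)^\top$.

The estimator $\tilde\theta_T=(\tilde a_T,\tilde b_T)^\top$ is built in three steps. It is set to zero if some operation below is undefined; the probability of this will tend to zero.

\emph{Step 1: residuals.} Let $t_1=\min\{t\in\TT:t\ge1\}$ and
\[
\check b=\frac1{t_1}\log\Bigl|\frac{Y_T}{Y_{T-t_1}}\Bigr|,\qquad \check N_t=Y_t-Y_Te^{-\check b(T-t)} .
\]
Write $\av$ for the $\nu$-average over $t\in[0,T/2]$, and put
\[
\bar N=\av\check N_t,\qquad \hat R(s)=\av\bigl[(\check N_t-\bar N)(\check N_{t+|s|}-\bar N)\bigr],\quad s\in\TT,\ |s|\le T/4 .
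\]

\emph{Step 2: the intercept.} Define weights on $[0,1]$ by
\[
w_0(s)=6s(1-s),\qquad w_r(s)=\frac{r}{r-\tanh r}\Bigl(1-\frac{\cosh(r(2s-1))}{\cosh r}\Bigr),\quad r>0,
\]
and set
\begin{equation}\label{eq:a-est}
\tilde a_T=-\check b\;\frac{\int_{[0,T]}w_{\hat x_T}(t/T)\,\check N_t\,\nu(dt)}{\int_{[0,T]}w_{\hat x_T}(t/T)\,\nu(dt)} .
\end{equation}
Here $\hat x_T=0$ if $\Delta=0$, and $\hat x_T=\sqrt T$ if $\Delta\ge1/\log T$. For the remaining steps, $\hat x_T$ is the explicit statistic \eqref{eq:xhat}. For a continuous record, \eqref{eq:a-est} is simply
$\tilde a_T=-6\check b\,T^{-3}\int_0^Tt(T-t)\check N_t\,dt$.

\emph{Step 3: the slope.} Let $k=\lceil T^{1/10}\rceil$, $\delta=\min\{t\in\TT:t\ge k^{-1/2}\}$, and
\[
\hat A=\bigl(\hat R((i-j)\delta)\bigr)_{i,j=0}^k+k^{-1}\mathrm{Id}.
\]
Let $\hat c$ minimize $c^\top\hat Ac$ over the vectors $c\in\real^{k+1}$ that satisfy
\begin{equation}\label{eq:constr}
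\sum_{j=0}^kc_je^{-zj\delta}=0,\qquad \sum_{j=0}^kc_j\,j\delta\,e^{-zj\delta}=-1
\end{equation}
with $z=\check b$. Set
\begin{equation}\label{eq:b-est}
\tilde b_T=\check b+\frac1{Y_T}\sum_{j=0}^k\hat c_j\bigl(Y_{T-j\delta}-\bar N\bigr).
\end{equation}

\subsection{Main result}
Let $f_\Delta(\omega)=\sum_{j\in\mathbb Z}f(\omega+2\pi j/\Delta)$ for $\Delta>0$, and $f_0=f$. Put
\[
\gamma=\frac{\Gamma(\kappa)}{\lambda^\kappa},\qquad \Psi(r)=\frac{4r^3}{r-\tanh r}\quad(r>0),\qquad\Psi(0)=12 .
\]
The optimal accuracy for $a$ is described by
\begin{equation}\label{eq:tau}
x_T=\frac{bT}{2\gamma}\sqrt{f_\Delta(0)},\qquad \tau_T=\gamma\,\sqrt{\frac{\Psi(x_T)}{T^{3}}},
\end{equation}
and the optimal accuracy for $b$ by
\begin{equation}\label{eq:v}
v(\Delta)=e^{2b\Delta}\Bigl(\frac{1-e^{-2b\Delta}}{\Delta}\Bigr)^{3}\exp\Bigl\{\frac b\pi\int_\real\frac{\log f_\Delta(\omega)}{b^2+\omega^2}\,d\omega\Bigr\},\qquad
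v(0)=\frac{2b^3\Gamma(\kappa)^2}{(\lambda+b)^{2\kappa}} .
\end{equation}
Write $v=v(\Delta_*)$ and
\[
\varphi_T=\sigma\diag\bigl(\tau_T,\sqrt v\,e^{-bT}\bigr),\qquad J_T=\diag\bigl(1,e^{-2bT}Y_T^2\bigr).
\]
Finally, let $\eta=(\eta_1,\eta_2/\eta_3)^\top$, where $\eta_1,\eta_2\simeq\ND(0,1)$ and $\eta_3\simeq\ND(y_0+\frac ab,\sigma^2\beta^2)$ are independent.

\begin{theorem}\label{th:main}
Let $a,y_0\in\real$ and $b,\sigma,H,\lambda>0$, and assume \eqref{eq:mesh}.
\begin{enumerate}[(i)]
\item As $T\to\infty$,
\[
\bigl(\varphi_T^{-1}(\tilde\theta_T-\theta),\,J_T\bigr)\dto\bigl(\eta,\,\diag(1,\eta_3^2)\bigr).
\]
In particular, $\tilde a_T$ and $\tilde b_T$ are asymptotically independent, and for a continuous record
\begin{gather*}
T^{3/2}(\tilde a_T-a)\dto\ND\Bigl(0,\frac{12\sigma^2\Gamma(H+\frac12)^2}{\lambda^{2H+1}}\Bigr),\\
e^{bT}(\tilde b_T-b)\dto\frac{\sigma\sqrt{2b^3}\,\Gamma(H+\frac12)}{(\lambda+b)^{H+1/2}}\,\frac{\eta_2}{\eta_3}.
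\end{gather*}

\item The model with known $\sigma,H,\lambda$ is LAMN. Namely, if $u_T\to u\in\real^2$, then under $\prob^T_\theta$
\[
\log\frac{d\prob^T_{\theta+\varphi_Tu_T}}{d\prob^T_\theta}
=u^\top J_T\,\varphi_T^{-1}(\tilde\theta_T-\theta)-\tfrac12u^\top J_Tu+\op(1),
\]
where the derivative is the density of the absolutely continuous part.

\item The estimator $\tilde\theta_T$ is asymptotically efficient. Namely, let $\ell\colon\real^2\to[0,\infty)$ be bounded, continuous and even, with convex sublevel sets. Then all estimators $\theta_T^*$, including those that use $\sigma,H,\lambda$, satisfy
\[
\lim_{M\to\infty}\liminf_{T\to\infty}\sup_{|u|\le M}\E^T_{\theta+\varphi_Tu}\,\ell\bigl(\varphi_T^{-1}(\theta^*_T-\theta)-u\bigr)\ge\E\,\ell(\eta).
\]
For $\theta_T^*=\tilde\theta_T$ and every $M$, the supremum converges to $\E\,\ell(\eta)$.
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison with least squares]
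By \eqref{eq:old}, the error of $\hat a_T$ exceeds the optimal one by a factor of order $\sqrt T$. For the slope, introduce
\begin{equation}\label{eq:G}
G(z)=\frac{\Gamma(\kappa)\,z}{(b+z)(\lambda+z)^{\kappa}},\qquad |G(i\omega)|^2=f(\omega).
\end{equation}
This function belongs to the Hardy space $\HH$ of the right half-plane and is not a multiple of $1/(z+b)$. By \eqref{eq:eval},
\[
v(0)=8b^3G(b)^2<4b^2\|G\|_{\HH}^2=4b^2\beta^2 .
\]
So the limiting scale of $\tilde b_T$ is strictly smaller than that of $\hat b_T$ for all parameter values. For $H=\frac12$ the ratio $v(0)/(4b^2\beta^2)$ equals $b/(b+\lambda)$, and for every $H$ it tends to zero as $b\to0$.
\end{remark}

\begin{remark}[Effect of the step]
By Lemma~\ref{l:spec}, $x_T\asymp T\Delta^{H+1/2}$ and $\tau_T\asymp T^{-3/2}+T^{-1/2}\Delta^{H+1/2}$. Since $\Psi(r)>12$ for $r>0$, discrete observations give the same efficiency bound as a continuous record if and only if $T\Delta^{H+1/2}\to0$. If $T\Delta^{H+1/2}\to\infty$, then $\tau_T^2\sim b^2f_\Delta(0)/T$. In particular, the optimal rate for $a$ at a fixed step is $\sqrt T$, and the rate $T$ of \eqref{eq:old} can be attained locally uniformly if and only if $T\Delta^{2H+1}=O(1)$.
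\end{remark}

\begin{remark}[Confidence intervals for the slope]
Proposition~\ref{p:UV} and Lemma~\ref{l:b} give
$Y_T(\tilde b_T-b)/(\hat c^\top\hat A\hat c)^{1/2}\dto\ND(0,1)$.
The normalization involves only the data.
\end{remark}

\section{Proofs}\label{sec:proofs}

Throughout, $T$ is large, and $C$ denotes positive constants that do not depend on $T$. The norms of $L^2(\prob)$ and $L^2[0,1]$ are written $\|\cdot\|$ and $\|\cdot\|_2$. We put
\[
d_T=\tau_T/b,\qquad n=T/\Delta\in\mathbb N\cup\{\infty\}.
\]
By passing to subsequences, we may assume that $x_T\to x\in[0,\infty]$.

Let $\mathcal L_T$ be the closed linear span of $\{S_t,t\in\TT_T\}$. For a function $h$ on $\TT_T$, let $I_T(h)$ be the element of $\mathcal L_T$ such that
\[
\E[I_T(h)S_t]=h(t),\quad t\in\TT_T .
\]
It exists if and only if the functional $\sum c_jS_{t_j}\mapsto\sum c_jh(t_j)$ is bounded, and then $\|I_T(h)\|$ is the norm of this functional. With $e_z(t)=e^{z(t-T)}$ and $\dot e_b(t)=(t-T)e_b(t)$, define
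\begin{equation}\label{eq:UV}
U_T=-d_TI_T(1),\qquad V_T=\sqrt v\,I_T(\dot e_b-\vartheta_Te_b),
\end{equation}
where the number $\vartheta_T$ makes $V_T$ orthogonal to $I_T(e_b)$. The existence of these variables is proved below.

The plan is as follows. Subsection~\ref{ss:prelim} gives preliminary bounds. In Subsection~\ref{ss:UV} we approximate $U_T$ and $V_T$ by weighted sums and find their joint limit. In Subsections~\ref{ss:est} and \ref{ss:lik} we express the estimators and the likelihood ratio through $U_T$ and $V_T$. Subsection~\ref{ss:proof} combines these representations.

\subsection{Residuals and the spectral density}\label{ss:prelim}

\begin{lemma}\label{l:pilot}
We have $\check b-b=\Op(e^{-bT})$, $\bar N+\mu=\Op(T^{-1/2})$, and
\begin{equation}\label{eq:resid}
\sup_{t\in\TT_T}e^{b(T-t)/2}\,|\check N_t-N_t|=\Op(1).
\end{equation}
If $\pi_T$ are non-random measures on $\TT\cap[-T/4,T/4]$ with finite total masses $|\pi_T|$, then
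\begin{equation}\label{eq:Rhat}
\int|\hat R-\sigma^2R|\,d\pi_T=\Op\bigl(|\pi_T|\,T^{-1/2}\bigr).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:Y}, $Y_T/Y_{T-t_1}=e^{bt_1}(1+\Op(e^{-bT}))$, which gives the first claim. For $s=T-t$,
\[
\check N_t-N_t=-N_Te^{-bs}+Y_T\bigl(e^{-bs}-e^{-\check bs}\bigr).
\]
If $\check b\ge3b/4$, the last bracket is at most $C|\check b-b|e^{-bs/2}$ in absolute value. This proves \eqref{eq:resid}.

Since $R$ decays exponentially and $\Delta$ is bounded, $\|\av S_t\|^2\le CT^{-1}\int|R|\,d\nu\le C/T$. Together with \eqref{eq:resid}, this gives the claim on $\bar N$ and
\[
\epsilon_T\coloneqq\sup_{t\in\TT\cap[0,3T/4]}|\check N_t-\bar N-\sigma S_t|=\Op(T^{-1/2}).
\]
For $s\ge0$,
\[
|\hat R(s)-\sigma^2R(s)|\le\sigma^2\bigl|\av(S_tS_{t+s})-R(s)\bigr|+\sigma\epsilon_T\av\bigl(|S_t|+|S_{t+s}|\bigr)+\epsilon_T^2 .
\]
The process $t\mapsto S_tS_{t+s}$ has covariance $R(t)^2+R(t+s)R(t-s)$. So the first term has second moment at most $CT^{-1}\int R^2d\nu\le C/T$, uniformly in $s$. The average in the second term has bounded expectation. Integration with respect to $\pi_T$ and Markov's inequality give \eqref{eq:Rhat}.
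\end{proof}

To describe $f_\Delta$ at frequencies of order $1/T$, put
\[
Q_T(u)=\frac{f_\Delta(u/T)}{Td_T^2},\qquad q_r(u)=\frac{u^2+4r^2}{\Psi(r)},\qquad q_\infty(u)=1 .
\]

\begin{lemma}\label{l:spec}
If $\Delta>0$, then $f_\Delta(\omega)-f(\omega)\asymp\Delta^{2\kappa}$ uniformly in $|\omega|\le\pi/\Delta$. In all cases $x_T\asymp T\Delta^\kappa$ and $d_T\asymp(1+x_T)T^{-3/2}$. Moreover, $Q_T(u)\to q_x(u)$ for every $u$, and
\begin{equation}\label{eq:Q}
C^{-1}(1+u^2)^{-\kappa-1}q_{x_T}(u)\le Q_T(u)\le Cq_{x_T}(u),\qquad|u|\le\pi n .
\end{equation}
\end{lemma}

\begin{proof}
As $\Delta$ is bounded, $f(2\pi j/\Delta)\asymp(\Delta/|j|)^{2\kappa}$ for $j\ne0$. Since $2\kappa>1$ and $f(0)=0$, we get $f_\Delta(0)\asymp\Delta^{2\kappa}$. Apply the bound $|(\log f)'(\omega)|\le C/|\omega|$ to each term of $f_\Delta$ with $j\ne0$. It gives
\begin{equation}\label{eq:alias}
e^{-C\Delta|\omega|}f_\Delta(0)\le f_\Delta(\omega)-f(\omega)\le e^{C\Delta|\omega|}f_\Delta(0),\qquad|\omega|\le\pi/\Delta,
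\end{equation}
which is trivially true for $\Delta=0$ as well. Since $\Psi(r)\asymp1+r^2$, the first three claims follow.

By \eqref{eq:tau},
\[
Td_T^2\,q_{x_T}(u)=\Bigl(\frac{\gamma u}{bT}\Bigr)^2+f_\Delta(0).
\]
By \eqref{eq:f}, the ratio of $f(u/T)$ to $(\gamma u/(bT))^2$ lies between $C^{-1}(1+u^2)^{-\kappa-1}$ and $1$, and it tends to $1$. Combining this with \eqref{eq:alias} and with $q_{x_T}(u)\to q_x(u)$ proves the rest.
\end{proof}

\subsection{Asymptotic normality of \texorpdfstring{$(U_T,V_T)$}{(U,V)}}\label{ss:UV}

For $w\in C^2[0,1]$ with $w(0)=w(1)=0$, extended by zero to $\real$, let
\[
Z_T(w)=\frac1{Td_T}\int w(t/T)S_t\,\nu(dt).
\]
We first collect some properties of the weights. A direct computation gives
\begin{equation}\label{eq:ode}
w_r(0)=w_r(1)=0,\qquad\int_0^1w_r(s)\,ds=1,\qquad 4r^2w_r-w_r''=\Psi(r)\ \text{ on }(0,1).
\end{equation}
Each $w_r$ is concave on $[0,1]$. Hence its maximum is at most $2$, its variation is at most $4$, and
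\begin{equation}\label{eq:w1}
\Bigl|\frac1T\int w_r(t/T)\,\nu(dt)-1\Bigr|\le\frac4n,\qquad 0\le w_r(s)\le|w_r'(1)|(1-s)\le C(1+r)(1-s).
\end{equation}
Further, $w_r\to w_\infty\coloneqq\mathbf 1_{[0,1]}$ in $L^2$ as $r\to\infty$, and
\begin{equation}\label{eq:w2}
\|w_r'\|_2\le C(1+r)^{1/2},\quad\|\partial_rw_r\|_2\le C(1+r)^{-3/2},\quad\|\partial_rw_r'\|_2\le C(1+r)^{-1/2}.
\end{equation}
Indeed, $(r,s)\mapsto w_r(s)$ is smooth on $[0,1]^2$. For $r\ge1$ write
\[
w_r(s)=\frac r{r-\tanh r}\Bigl(1-\frac{e^{-2rs}+e^{-2r(1-s)}}{1+e^{-2r}}\Bigr).
\]
The first factor is bounded and has derivative $O(r^{-2})$, while $\|s^me^{-2rs}\|_2\le Cr^{-m-1/2}$ for $m=0,1$. This yields \eqref{eq:w2}.

\begin{lemma}\label{l:U}
The variable $U_T$ exists and $\|U_T\|\to1$. For every $w$ as above,
\begin{equation}\label{eq:Zbound}
\|Z_T(w)\|\le C\Bigl(\|w\|_2+\frac{\|w'\|_2}{1+x_T}\Bigr).
\end{equation}
If $r_T\to x$ and $0\le r_T\le2(1+x_T)$, then $\|U_T+Z_T(w_{r_T})\|\to0$.
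\end{lemma}

\begin{proof}
Let $\xi=\sum c_jS_{t_j}$ with $t_j\in\TT_T$, and $\phi(\omega)=\sum c_je^{i\omega t_j}$. If $\Delta>0$, then $\phi$ has period $2\pi/\Delta$. Therefore, in all cases,
\begin{equation}\label{eq:norm}
\|\xi\|^2=\frac{d_T^2}{2\pi}\int_{|u|\le\pi n}|\phi(u/T)|^2Q_T(u)\,du .
\end{equation}
Write $\FF h(u)=\int h(s)e^{-ius}ds$ and $\FF_nh(u)=\sum_j\FF h(u+2\pi nj)$, with $\FF_\infty=\FF$. By \eqref{eq:ode} and Parseval's identity,
\begin{equation}\label{eq:one}
\frac1{2\pi}\int_\real|\FF w_x|^2q_x\,du=1,\qquad x\in[0,\infty].
\end{equation}

\emph{Step 1: the weighted means.} We have $|\FF w(u)|\le C_w(1+u^2)^{-1}$, and a bound of the same form holds for $\FF_nw$ on $|u|\le\pi n$. For $n<\infty$, Poisson summation gives $\FF_nw(u)=n^{-1}\sum_jw(j/n)e^{-iuj/n}$. As in \eqref{eq:norm}, we obtain
\begin{equation}\label{eq:Znorm}
\|Z_T(w)\|^2=\frac1{2\pi}\int_{|u|\le\pi n}|\FF_nw|^2Q_T\,du .
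\end{equation}
Parseval's identity and the inequality $|u|\le\frac\pi2n|e^{iu/n}-1|$, valid for $|u|\le\pi n$, show that
\[
\frac1{2\pi}\int_{|u|\le\pi n}|\FF_nw|^2du\le\Bigl(\|w\|_2+\frac{\|w'\|_2}n\Bigr)^2,\qquad
\frac1{2\pi}\int_{|u|\le\pi n}u^2|\FF_nw|^2du\le\frac{\pi^2}4\|w'\|_2^2 .
\]
Both bounds are also true for $n=\infty$. Since $1+x_T\le Cn$, they imply \eqref{eq:Zbound} by \eqref{eq:Q}.

For fixed $w$, dominated convergence in \eqref{eq:Znorm} gives $\|Z_T(w)\|^2\to\frac1{2\pi}\int|\FF w|^2q_x\,du$. We claim that
\begin{equation}\label{eq:Zsup}
\limsup_{T\to\infty}\|Z_T(w_{r_T})\|\le1 .
\end{equation}
If $x<\infty$, use \eqref{eq:one} and apply \eqref{eq:Zbound} to $w_{r_T}-w_x$. If $x=\infty$, fix $r$ and apply \eqref{eq:Zbound} to $w_{r_T}-w_r$. By \eqref{eq:w2}, the upper limit is then at most $\|w_r\|_2+C\|1-w_r\|_2$, which tends to $1$ as $r\to\infty$.

\emph{Step 2: the norm of $U_T$.} Let $h_x$ be the distribution with $\FF h_x=q_x\FF w_x$. By \eqref{eq:ode}, it equals $\mathbf 1_{[0,1]}$ plus multiples of the point masses at $0$ and $1$. Fix $\epsilon>0$. Dilate $h_x$ about $\frac12$ by the factor $1+\epsilon$, and convolve the result with a smooth probability density supported in $(-\epsilon/4,\epsilon/4)$. We obtain $h\in C_c^\infty(\real)$ with
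\[
h=1\text{ on }[0,1],\qquad|\FF h(u)|\le(1+\epsilon)\,|\FF h_x((1+\epsilon)u)| .
\]
Since $q_x((1+\epsilon)u)\le(1+\epsilon)^2q_x(u)$, equality \eqref{eq:one} gives
\begin{equation}\label{eq:heps}
\frac1{2\pi}\int_\real\frac{|\FF h|^2}{q_x}\,du\le(1+\epsilon)^3 .
\end{equation}
For $\xi$ as in \eqref{eq:norm}, Fourier inversion and periodicity give
\[
\sum c_j=\sum c_jh(t_j/T)=\frac1{2\pi}\int_{|u|\le\pi n}\phi(u/T)\,\FF_nh(u)\,du .
\]
By the Cauchy--Schwarz inequality, $U_T$ exists and
\begin{equation}\label{eq:Ubound}
\|U_T\|^2\le\frac1{2\pi}\int_{|u|\le\pi n}\frac{|\FF_nh|^2}{Q_T}\,du,
\end{equation}
provided that the integral is finite.

If $n<\infty$, then $|\FF_nh-\FF h|\le C_pn^{-p}$ on $|u|\le\pi n$ for every $p$, while $1/Q_T\le C\Delta^{-2\kappa}\le Cn^{2\kappa}$ by Lemma~\ref{l:spec}. So replacing $\FF_nh$ by $\FF h$ changes the square root of the integral by $o(1)$. After this replacement, dominated convergence applies by \eqref{eq:Q}, because $\FF h$ is a Schwartz function. Indeed, if $x>0$, then $q_{x_T}\ge C^{-1}$. If $x=0$, then $q_{x_T}(u)\ge C^{-1}u^2$ and $\FF h(0)=0$. By \eqref{eq:heps}, and since $\epsilon$ is arbitrary, $\limsup\|U_T\|\le1$.

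\emph{Step 3.} By \eqref{eq:UV} and \eqref{eq:w1}, $\E[U_TZ_T(w_{r_T})]=-T^{-1}\int w_{r_T}(t/T)\,\nu(dt)\to-1$. Both norms are at most $1+o(1)$. Hence they tend to $1$, and $\|U_T+Z_T(w_{r_T})\|\to0$.
\end{proof}

We turn to $V_T$. To a finite sum $\xi=\sum c_jS_{T-s_j}$ with $s_j\ge0$ we attach the function $P_\xi(z)=\sum c_je^{-zs_j}$. By \eqref{eq:G}, $\|\xi\|=\|P_\xi G\|_{\HH}$.

\begin{lemma}\label{l:szego}
For every $\Delta\ge0$, the number $v(\Delta)$ is the infimum of $\|\xi\|^2$ over the finite sums with lags $s_j\in\TT\cap[0,\infty)$ such that $P_\xi(b)=0$ and $P_\xi'(b)=1$. Moreover, $\liminf v(\Delta_T)\ge v$.
\end{lemma}

\begin{proof}
We use the facts listed in Appendix~\ref{app:facts}. Complex coefficients may be allowed, because taking real parts preserves the constraints and does not increase the norm. Note also that a dense linear subspace is dense in every closed affine subspace of finite codimension.

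Let $\Delta=0$. The function $G$ is outer, so the products $P_\xi G$ are dense in $\HH$. Thus we have to minimize $\|F\|^2_{\HH}$ subject to $F(b)=0$ and $F'(b)=G(b)$. Write $F(z)=\frac{z-b}{z+b}F_1(z)$. Then $F$ and $F_1$ have equal norms, and the remaining constraint is $F_1(b)=2bG(b)$. The minimum is $2b\,(2bG(b))^2=v(0)$.

Let $\Delta>0$ and $z_0=e^{-b\Delta}$. Now $P_\xi(z)=p(e^{-z\Delta})$ for a polynomial $p$, and the constraints read $p(z_0)=0$, $p'(z_0)=-1/(z_0\Delta)$. The function $f_\Delta$ is continuous and positive. Let $G_\Delta$ be the outer function in the unit disc with $|G_\Delta(e^{i\alpha})|^2=\Delta^{-1}f_\Delta(\alpha/\Delta)$. Then $\|\xi\|$ is the Hardy norm of $pG_\Delta$. The same argument, with the factor $\frac{z-z_0}{1-z_0z}$, gives the infimum
\[
(1-z_0^2)^3\,\frac{|G_\Delta(z_0)|^2}{(z_0\Delta)^2}.
\]
The Poisson measure of the disc at $z_0$ is the image of $\frac b\pi(b^2+\omega^2)^{-1}d\omega$ under $\omega\mapsto e^{i\omega\Delta}$. Hence $\Delta|G_\Delta(z_0)|^2$ equals the factor $\exp\{\cdots\}$ in \eqref{eq:v}, and the infimum is $v(\Delta)$.

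Since $G$ is outer, the first formula in \eqref{eq:v} remains true at $\Delta=0$ if its prefactor is replaced by the limit $8b^3$. We have $f_{\Delta_T}\ge f$ and $\liminf f_{\Delta_T}\ge f_{\Delta_*}$ pointwise. The last claim follows from Fatou's lemma.
\end{proof}

Let $A=(\sigma^2R((i-j)\delta))_{i,j=0}^k+k^{-1}\mathrm{Id}$. Let $c^*$ minimize $c^\top Ac$ subject to \eqref{eq:constr} with $z=b$, and put $\xi_T=\sum_jc_j^*S_{T-j\delta}$.

\begin{lemma}\label{l:V}
The variable $V_T$ exists, $|\vartheta_T|\le C$, and
\begin{equation}\label{eq:taylor}
\bigl\|I_T\bigl(e_z-e_b-(z-b)\dot e_b\bigr)\bigr\|\le C(z-b)^2,\qquad z\in[b/2,3b/2].
\end{equation}
Furthermore, $c^{*\top}Ac^*\to\sigma^2v$, $\|V_T\|\to1$ and $\|\xi_T-\sqrt v\,V_T\|\to0$. Finally, $\E[S_0V_T]\to0$ and $\E[U_TV_T]\to0$.
\end{lemma}

\begin{proof}
The function $G$ has no zeros in the open right half-plane. By \eqref{eq:eval} and Cauchy's estimates, $|P_\xi^{(m)}(z)|\le C\|\xi\|$ for $m=0,1,2$ and $z\in[b/2,3b/2]$. The functionals that correspond to $e_z$ and $\dot e_b$ are $\xi\mapsto P_\xi(z)$ and $\xi\mapsto P'_\xi(b)$. So $I_T(e_z)$ and $I_T(\dot e_b)$ exist and have bounded norms, and Taylor's formula gives \eqref{eq:taylor}. From $\E[I_T(e_b)S_T]=1$ we get $\|I_T(e_b)\|\ge1/\beta$, whence $|\vartheta_T|\le C$.

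If a finite sum $\xi\in\mathcal L_T$ is orthogonal to $I_T(e_b)$, then $P_\xi(b)=0$, and by Lemma~\ref{l:szego}
\[
(\E[\xi V_T])^2=vP_\xi'(b)^2\le\frac v{v(\Delta)}\|\xi\|^2 .
\]
Such sums approximate $V_T$, so $\limsup\|V_T\|\le1$. If in addition $P_\xi'(b)=1$, then $\E[\xi V_T]=\sqrt v$. Therefore
\begin{equation}\label{eq:close}
\|\xi-\sqrt v\,V_T\|^2=\|\xi\|^2-2v+v\|V_T\|^2\le\|\xi\|^2-v+o(1),
\end{equation}
uniformly in such $\xi$.

Fix $\epsilon>0$. Apply Lemma~\ref{l:szego} with the step $\Delta_*$, and choose a finite sum that satisfies the two constraints and has variance less than $v+\epsilon$. Since $\delta\to\Delta_*$ and $k\delta\to\infty$, its lags are limits of points of $\{0,\delta,\dots,k\delta\}$. Move the lags to these points. The constraints can be restored by changing two coefficients by $o(1)$, because the vectors $(e^{-bs},se^{-bs})$ at two different lags are linearly independent. We obtain sums $\xi_T^\epsilon$ that satisfy \eqref{eq:constr} with $z=b$. They have a fixed number of terms, bounded lags and bounded coefficients, and $\limsup\|\xi_T^\epsilon\|^2\le v+\epsilon$ by the continuity of $R$.

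It follows that $\limsup c^{*\top}Ac^*\le\sigma^2v$. On the other hand, $c^{*\top}Ac^*\ge\sigma^2\|\xi_T\|^2\ge\sigma^2v(\Delta)$. Thus $c^{*\top}Ac^*\to\sigma^2v$ and $\|\xi_T\|^2\to v$. Now \eqref{eq:close} gives $\|\xi_T-\sqrt v\,V_T\|\to0$, and so $\|V_T\|\to1$.

Finally, $\E[S_0\xi_T^\epsilon]\to0$ because $R$ vanishes at infinity, and $\E[U_T\xi_T^\epsilon]\to0$ because $\E[U_TS_t]=-d_T\to0$. By \eqref{eq:close}, $\limsup\|\xi_T^\epsilon-\sqrt v\,V_T\|^2\le\epsilon$. Letting $\epsilon\to0$ completes the proof.
\end{proof}

\begin{proposition}\label{p:UV}
As $T\to\infty$, $(U_T,V_T,\zeta)\dto(\eta_1,\eta_2,\eta_3)$.
\end{proposition}

\begin{proof}
The vector is Gaussian, and $\zeta=y_0+\mu-\sigma S_0$. We have $\E[U_TS_0]=-d_T\to0$. The other limits of covariances are given by Lemmas~\ref{l:U} and \ref{l:V}.
\end{proof}

\subsection{Representation of the estimators}\label{ss:est}

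We need only the following properties of $\hat x_T$, which are proved in Appendix~\ref{app:tuning}:
\begin{equation}\label{eq:xprop}
\hat x_T\to x\ \text{ in probability in }[0,\infty],\qquad\prob\bigl(\hat x_T\le2(1+x_T)\bigr)\to1 .
\end{equation}

\begin{lemma}\label{l:a}
We have $\tilde a_T-a=\sigma\tau_T\bigl(U_T+\op(1)\bigr)$.
\end{lemma}

\begin{proof}
By \eqref{eq:xprop}, there are non-random $0\le r_T\le r_T'\le2(1+x_T)$, both tending to $x$, such that $\prob(r_T\le\hat x_T\le r_T')\to1$. By \eqref{eq:w2} and \eqref{eq:Zbound},
\[
\E\sup_{r\in[r_T,r_T']}|Z_T(w_r)-Z_T(w_{r_T})|\le\int_{r_T}^{r_T'}\|Z_T(\partial_rw_r)\|\,dr\le C\int_{r_T}^{r_T'}\frac{dr}{(1+r)^{3/2}}\to0 .
\]
Hence $Z_T(w_{\hat x_T})=-U_T+\op(1)$ by Lemma~\ref{l:U}. Next, \eqref{eq:resid} and \eqref{eq:w1} give
\[
\frac1T\int w_{\hat x_T}(t/T)\,|\check N_t-N_t|\,\nu(dt)\le\Op(1)\,\frac{1+x_T}{T^2}\int_{[0,\infty)}se^{-bs/2}\,\nu(ds)=\op(d_T).
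\]
Since $N_t=\sigma S_t-\mu$, the fraction in \eqref{eq:a-est} equals $-\mu-\sigma d_T(U_T+\op(1))$, by the first bound in \eqref{eq:w1}. It remains to multiply by $-\check b=-b+\op(d_T)$.
\end{proof}

\begin{lemma}\label{l:b}
We have $Y_T(\tilde b_T-b)=\sigma\sqrt v\,V_T+\op(1)$ and $\hat c^\top\hat A\hat c=\sigma^2v+\op(1)$.
\end{lemma}

\begin{proof}
Let $D=\diag(e^{(\check b-b)j\delta})_{j=0}^k$ and $A'=D\hat AD$. In operator norm, $\hat A-A$ is at most $2\sum_{j=0}^k|\hat R(j\delta)-\sigma^2R(j\delta)|$, which is $\Op(kT^{-1/2})$ by \eqref{eq:Rhat}. Also $D-\mathrm{Id}=\Op(ke^{-bT})$ and $k^{-1}\mathrm{Id}\le A\le Ck\,\mathrm{Id}$. Consequently
\[
(1-\epsilon_T)A\le A'\le(1+\epsilon_T)A,\qquad\epsilon_T=\Op(k^2T^{-1/2}).
\]
In particular, $\hat A$ is positive definite with probability tending to one.

The vector $c'=D^{-1}\hat c$ minimizes $c^\top A'c$ under the same constraints as $c^*$. Since $\hat c^\top\hat A\hat c=c'^\top A'c'$, the second claim follows from Lemma~\ref{l:V}. The vectors $c^*$ and $c'-c^*$ are $A$-orthogonal, so
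\[
k^{-1}|c'-c^*|^2\le c'^\top Ac'-c^{*\top}Ac^*\le\frac{2\epsilon_T}{1-\epsilon_T}\,c^{*\top}Ac^*=\Op(k^2T^{-1/2}).
\]
As $|c^*|^2\le Ck$, we obtain $|\hat c-c^*|^2=\Op(k^3T^{-1/2})$ and $\sum|\hat c_j|=\Op(k)$. By the Cauchy--Schwarz inequality,
\[
\Bigl|\sum_j\hat c_jS_{T-j\delta}-\xi_T\Bigr|^2=\Op(k^4T^{-1/2})=\op(1).
\]

Let $P(z)=\sum\hat c_je^{-zj\delta}$. Then $P(\check b)=0$ and $P'(\check b)=1$, so $P(b)=b-\check b+\Op(ke^{-2bT})$. Inserting \eqref{eq:Y} into \eqref{eq:b-est}, we get
\begin{align*}
Y_T(\tilde b_T-b)&=Y_T(\check b-b)+\zeta e^{bT}P(b)-(\mu+\bar N)\sum_j\hat c_j+\sigma\sum_j\hat c_jS_{T-j\delta}\\
&=N_T(\check b-b)+\Op(ke^{-bT})+\Op(kT^{-1/2})+\sigma\xi_T+\op(1).
\end{align*}
The first three terms tend to zero in probability, and Lemma~\ref{l:V} applies to $\xi_T$.
\end{proof}

\subsection{Representation of the likelihood ratio}\label{ss:lik}

The law of $S$ depends on $b$. The next lemma shows that this dependence is negligible on the scale $e^{-bT}$. Let $S^{(b')}$ and $f^{(b')}$ denote $S$ and $f$ with $b'$ in place of $b$.

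\begin{lemma}\label{l:tv}
For $T\ge1$ and $|b'-b|\le b/2$, the total variation distance between the laws of $S^{(b')}$ and $S$ on $[0,T]$ is at most $CT|b'-b|$.
\end{lemma}

\begin{proof}
We first show that every $\phi(\omega)=\sum c_je^{i\omega t_j}$ with $t_j\in[0,T]$ and $c_j\in\mathbb C$ satisfies
\begin{equation}\label{eq:point}
\sup_\omega|\phi(\omega)|^2f(\omega)\le CT\int_\real|\phi|^2f\,d\omega .
\end{equation}
Choose a Schwartz function $\chi$ with $\FF\chi=1$ in a neighbourhood of $[0,1]$. Put $\psi(\omega)=\omega\phi(\omega)$. Since $\FF\chi=1$ and $(\FF\chi)'=0$ at the points $t_j/T$,
\[
\psi(\omega)=\int\psi(\omega-u/T)\chi(u)\,du .
\]
The function $p(\omega)=f(\omega)/\omega^2$ is comparable to $(1+\omega^2)^{-\kappa-1}$, so $p(\omega)\le C(1+u^2)^{\kappa+1}p(\omega-u/T)$. The Cauchy--Schwarz inequality now gives
\[
|\psi(\omega)|^2p(\omega)\le C\int|\chi(u)|^2(1+u^2)^{\kappa+1}du\int\bigl(|\psi|^2p\bigr)(\omega-u/T)\,du,
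\]
which is \eqref{eq:point}.

Fix a finite subset of $[0,T]$ and diagonalize the two covariance matrices simultaneously. This gives functions $\phi_i$ of the above form that are orthonormal for $f\,d\omega/2\pi$ and orthogonal for $f^{(b')}d\omega/2\pi$, with squared norms $1+\epsilon_i$. Applying \eqref{eq:point} to their linear combinations, we get $\sum_i|\phi_i|^2f\le CT$. Therefore
\[
\sum_i|\epsilon_i|\le\frac1{2\pi}\int\sum_i|\phi_i|^2f\,\frac{|b^2-b'^2|}{b'^2+\omega^2}\,d\omega\le CT|b'-b| .
\]
The distance between $\ND(0,1)$ and $\ND(0,1+\epsilon)$ is at most $C|\epsilon|$, and the distance is subadditive on products. This proves the bound uniformly over finite sets. It extends to $[0,T]$, since the cylinder sets form an algebra that generates the $\sigma$-field.
\end{proof}

For a path $g$ on $\TT_T$, put $\Phi_b(g)(t)=g(t)+(y_0-g(0))e^{bt}$. By \eqref{eq:Y}, $Y=\Phi_b(N)$. We shall realize a change of $\theta$ by changing the law of $N$ while keeping the map $\Phi_b$ fixed.

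\begin{lemma}\label{l:lik}
Let $u_T\to u=(u_1,u_2)^\top$ and $\theta'=(a',b')^\top=\theta+\varphi_Tu_T$. There are uniformly integrable positive random variables $L_T$ such that
\begin{equation}\label{eq:LT}
\log L_T=u_1U_T+u_2\zeta V_T-\tfrac12\bigl(u_1^2+u_2^2\zeta^2\bigr)+\op(1)
\end{equation}
and, with the supremum taken over measurable sets of paths on $\TT_T$,
\begin{equation}\label{eq:LTtv}
\sup_B\bigl|\prob^T_{\theta'}(B)-\E[L_T\mathbf 1_{\{Y\in B\}}]\bigr|\to0 .
\end{equation}
\end{lemma}

\begin{proof}
Put $\mu'=a'/b'$. Since $e^{-bT}=o(d_T)$, we have $\mu'-\mu=\sigma d_T(u_1+o(1))$. Define
\[
\rho=e^{(b'-b)T}\bigl(1+\vartheta_T(b'-b)\bigr),\qquad h(t)=e^{b't}-\rho e^{bt}.
\]
Then $\rho\to1$ and $h=e^{b'T}\bigl(e_{b'}-e_b-(b'-b)\vartheta_Te_b\bigr)$. By \eqref{eq:UV} and \eqref{eq:taylor}, in $L^2(\prob)$,
\begin{equation}\label{eq:shifts}
I_T(\mu-\mu')=\sigma u_1U_T+o(1),\qquad I_T(h)=\sigma u_2V_T+o(1).
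\end{equation}

Consider the affine map $\Theta(g)=g+(y_0-g(0))h$. As $h(0)=1-\rho$, we have $y_0-\Theta(g)(0)=\rho\,(y_0-g(0))$. It follows that
\[
\Phi_{b'}=\Phi_b\circ\Theta,\qquad\Theta^{-1}(g)=g-\rho^{-1}(y_0-g(0))h .
\]
The measure $\prob_{\theta'}^T$ is the law of $\Phi_{b'}(\sigma S^{(b')}-\mu')$. By Lemma~\ref{l:tv}, it is within $o(1)$ in total variation of the law of $\Phi_b(N')$, where $N'=\Theta(\sigma S-\mu')$.

We now compare the laws of $N'$ and $N$. Let $F\subset\TT_T$ be a finite set containing $0$, and let $I_F$ be the analogue of $I_T$ for $F$. On $\real^F$ the map $\Theta$ has Jacobian $1-h(0)=\rho$. Put $g_z=\sigma^{-1}(\mu-\mu'+\rho^{-1}zh)$ for $z\in\real$, so that $\Theta^{-1}(N)=\sigma(S-g_\zeta)-\mu'$. By the change of variables formula, the ratio of the densities of $N'|_F$ and $N|_F$, evaluated at $N|_F$, is
\begin{equation}\label{eq:dens}
\rho^{-1}\exp\Bigl\{I_F(g_z)-\tfrac12\|I_F(g_z)\|^2\Bigr\}\Big|_{z=\zeta}.
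\end{equation}
Let $L_T$ be this expression with $I_T$ in place of $I_F$. If $\Delta>0$, we can take $F=\TT_T$. If $\Delta=0$, let $F$ increase to a dense subset of $[0,T]$. The variables $I_F(1)$ and $I_F(h)$ are orthogonal projections of $I_T(1)$ and $I_T(h)$ and converge to them, so \eqref{eq:dens} tends to $L_T$ in probability. By the martingale convergence theorem for densities, in both cases $L_T$ is the density, evaluated at $N$, of the absolutely continuous part of the law of $N'$ with respect to the law of $N$.

Expansion \eqref{eq:LT} follows from \eqref{eq:shifts} and Lemmas~\ref{l:U} and \ref{l:V}. By Proposition~\ref{p:UV}, $L_T$ converges in distribution to a variable with mean one. Since $\E L_T\le1$, we get $\E L_T\to1$, and $\{L_T\}$ is uniformly integrable. The singular part of the law of $N'$ has mass $1-\E L_T\to0$. Applying $\Phi_b$ gives \eqref{eq:LTtv}.
\end{proof}

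\subsection{Proof of Theorem \ref{th:main}}\label{ss:proof}

$(i)$ By \eqref{eq:Y}, $e^{-bT}Y_T\to\zeta$ in probability. Lemmas~\ref{l:a} and \ref{l:b} give
\begin{equation}\label{eq:final}
\varphi_T^{-1}(\tilde\theta_T-\theta)=(U_T,V_T/\zeta)^\top+\op(1),\qquad J_T=\diag(1,\zeta^2)+\op(1).
\end{equation}
The claim follows from Proposition~\ref{p:UV}. For a continuous record, $x_T=0$ and $\tau_T^2=12\gamma^2T^{-3}$.

$(ii)$ Let $\Lambda_T=u^\top J_T\varphi_T^{-1}(\tilde\theta_T-\theta)-\frac12u^\top J_Tu$. This is a tight sequence of functions of the observation, and $\log L_T=\Lambda_T+\op(1)$ by \eqref{eq:LT} and \eqref{eq:final}. Put $L_T'=\E[L_T\mid Y_t,\,t\in\TT_T]$. For every $M>0$,
\[
\E\bigl|L_T'-e^{\Lambda_T}\wedge M\bigr|\le\E\bigl|L_T-e^{\Lambda_T}\wedge M\bigr|\le\E(L_T-M)_++o(1).
\]
By uniform integrability and tightness, $L_T'-e^{\Lambda_T}\to0$ in probability. By \eqref{eq:LTtv}, $d\prob^T_{\theta'}/d\prob^T_\theta-L_T'\to0$ in $L^1$. Since $\Lambda_T$ is tight, we may take logarithms.

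$(iii)$ Given $J=\diag(1,\eta_3^2)$, the vector $\eta$ has the law $\ND(0,J^{-1})$. So $(i)$ and $(ii)$ are the hypotheses of the minimax theorem in Appendix~\ref{app:facts}, which gives the lower bound.

Let $u_T\to u$. By Le Cam's third lemma, the limit law of $(\varphi_T^{-1}(\tilde\theta_T-\theta),J_T)$ under $\prob^T_{\theta+\varphi_Tu_T}$ has density $\exp\{u^\top J\eta-\frac12u^\top Ju\}$ with respect to the law of $(\eta,J)$. It is therefore the law of $(\eta+u,J)$. Hence the risk of $\tilde\theta_T$ at $u_T$ tends to $\E\,\ell(\eta)$. This holds for every convergent sequence $u_T$, so the convergence is uniform on $\{|u|\le M\}$.
\qed

\appendix

\section{Estimation of the parameter of the weights}\label{app:tuning}

Here we define $\hat x_T$ for $0<\Delta<1/\log T$ and prove \eqref{eq:xprop}. We use a method of moments whose equations, unlike those in \cite{ElOmari}, are linear in the unknowns. Let
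\[
\psi_j(s)=\frac1{2\pi}\int_\real\omega^{2j}e^{-\omega^2}\cos(\omega s)\,d\omega,\qquad
\hat m_j=\int_{|s|\le T/4}\bigl(\check b^2\psi_{j-1}+\psi_j\bigr)\hat R\,d\nu\quad(1\le j\le4).
\]
Let $(\hat\lambda^2,\hat\kappa)$ solve the linear system
\begin{equation}\label{eq:system}
\hat\lambda^2\bigl((2j+1)\hat m_j-2\hat m_{j+1}\bigr)-2\hat\kappa\,\hat m_{j+1}=2\hat m_{j+2}-(2j+3)\hat m_{j+1},\qquad j=1,2 .
\end{equation}
If the solution is unique and $\hat\lambda^2>0$, $\hat\kappa>\frac12$, put
\begin{equation}\label{eq:xhat}
\hat x_T=|\check b|\,T\Bigl(\frac{\hat\lambda\Delta}{2\pi}\Bigr)^{\hat\kappa}\Bigl(\frac12\sum_{j\ge1}j^{-2\hat\kappa}\Bigr)^{1/2}.
\end{equation}
Otherwise put $\hat x_T=0$.

\begin{lemma}
The statistic $\hat x_T$ satisfies \eqref{eq:xprop}.
\end{lemma}

\begin{proof}
The three ranges of $\Delta$ can be treated along separate subsequences. If $\Delta=0$, then $\hat x_T=x_T=0$. If $\Delta\ge1/\log T$, then $x_T\ge C^{-1}T(\log T)^{-\kappa}$, so $\hat x_T=\sqrt T$ tends to infinity and is $o(x_T)$.

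Let $0<\Delta<1/\log T$, so that $\Delta\to0$. Put
\[
\Pi(d\omega)=\frac{\sigma^2\Gamma(\kappa)^2}{2\pi}\,\frac{e^{-\omega^2}d\omega}{(\lambda^2+\omega^2)^{\kappa}},\qquad m_j=\int\omega^{2j}\,\Pi(d\omega).
\]
We have $\int R(s)e^{-i\omega s}\nu(ds)=f_\Delta(\omega)$, and hence
\[
\sigma^2\int(b^2\psi_{j-1}+\psi_j)R\,d\nu=\frac{\sigma^2}{2\pi}\int\omega^{2j-2}(b^2+\omega^2)e^{-\omega^2}f_\Delta(\omega)\,d\omega=m_j+O(\Delta).
\]
The last step uses Lemma~\ref{l:spec} for $|\omega|\le\pi/\Delta$ and the bound $f_\Delta\le C$ elsewhere. By Lemma~\ref{l:pilot}, $\hat m_j=m_j+\Op(T^{-1/2}+\Delta)$.

Integrate the derivative of $\omega^{2j+1}e^{-\omega^2}(\lambda^2+\omega^2)^{1-\kappa}$ over $\real$. This shows that $(\lambda^2,\kappa)$ solves \eqref{eq:system} with $m_j$ in place of $\hat m_j$. The same computation with the exponent $-\kappa$ gives
\[
\frac{(2j+1)m_j-2m_{j+1}}{2\kappa\,m_{j+1}}=\frac1{m_{j+1}}\int\frac{\omega^{2j+2}}{\lambda^2+\omega^2}\,\Pi(d\omega).
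\]
The right-hand side strictly decreases in $j$, because $\omega^2$ and $(\lambda^2+\omega^2)^{-1}$ are strictly negatively correlated under the probability measure $m_{j+1}^{-1}\omega^{2j+2}\Pi(d\omega)$. So the limiting system is nonsingular, and
\[
|\hat\lambda-\lambda|+|\hat\kappa-\kappa|=\Op(T^{-1/2}+\Delta).
\]

By \eqref{eq:f} and \eqref{eq:tau}, $x_T$ is asymptotically equivalent to the right-hand side of \eqref{eq:xhat} with $b,\lambda,\kappa$ in place of their estimators. If $|\log\Delta|\le T^{1/4}$, then $(\hat\kappa-\kappa)\log\Delta\to0$, and so $\hat x_T/x_T\to1$ in probability. If $|\log\Delta|>T^{1/4}$, then both $x_T$ and $\hat x_T$ are $\Op(T\Delta^{1/2})=\op(1)$. In either case \eqref{eq:xprop} holds.
\end{proof}

\section{Hardy spaces and the local asymptotic minimax theorem}\label{app:facts}

The following facts on \emph{Hardy spaces} can be found in \cite{Hoffman}. The space $\HH$ of the right half-plane has the norm $\|F\|_{\HH}^2=\frac1{2\pi}\int|F(i\omega)|^2d\omega$, and
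\begin{equation}\label{eq:eval}
2\operatorname{Re}z\;|F(z)|^2\le\|F\|^2_{\HH},
\end{equation}
with equality exactly for the multiples of $(\,\cdot+\bar z)^{-1}$. In the unit disc, with normalized arc length, the corresponding sharp bound has $1-|z|^2$ in place of $2\operatorname{Re}z$. In both spaces, multiplication by the Blaschke factor of a point is an isometry onto the subspace of functions that vanish at this point.

A function $F$ in either space is \emph{outer} if $\log|F|$ is the Poisson integral of its boundary values. This is the case for products of real powers of functions with positive real part, such as \eqref{eq:G}. Every continuous positive function on the circle is the boundary modulus of an outer function. By the theorems of Beurling and Lax, the polynomial multiples of an outer function are dense in the Hardy space of the disc, and for outer $F\in\HH$ the functions $e^{-sz}F(z)$, $s\ge0$, span a dense subspace of $\HH$.

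The \emph{local asymptotic minimax theorem} for LAMN families (\cite{Jeganathan}; \cite[Chapter~6]{LeCamYang}) is used in the following form. Let $\varphi_T\to0$ be invertible matrices. Suppose that there are statistics $\Xi_T$ and $J_T$, which may depend on $\theta$, such that under $\prob_\theta^T$
\[
\log\frac{d\prob^T_{\theta+\varphi_Tu_T}}{d\prob_\theta^T}=u^\top J_T\Xi_T-\tfrac12u^\top J_Tu+\op(1)\quad\text{whenever }u_T\to u .
\]
Suppose also that $(\Xi_T,J_T)\dto(\Xi,J)$, where $J$ is a.s.\ positive definite and the conditional law of $\Xi$ given $J$ is $\ND(0,J^{-1})$. Then the inequality in Theorem~\ref{th:main}$(iii)$ holds, with $\E\,\ell(\Xi)$ on the right, for all estimators and all loss functions of the kind described there.

\begin{thebibliography}{99}

\bibitem{Adenstedt} R.~K. Adenstedt. On large-sample estimation for the mean of a stationary random sequence. \emph{Ann. Statist.}, 2:1095--1107, 1974.

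\bibitem{Anderson} T.~W. Anderson. On asymptotic distributions of estimates of parameters of stochastic difference equations. \emph{Ann. Math. Statist.}, 30:676--687, 1959.

\bibitem{Blumensaat} K.~S. Blumensaat. Asymptotics of an explosive autoregression under dependence. arXiv:2606.09531, 2026.

\bibitem{BFK} P.~J. Brockwell, V.~Ferrazzano, and C.~Kl\"uppelberg. High-frequency sampling and kernel estimation for continuous-time moving average processes. \emph{J. Time Series Anal.}, 34:385--404, 2013.

\bibitem{ChenGaoLi} Y.~Chen, W.-J. Gao, and Y.~Li. Statistical estimations for non-ergodic Vasicek model driven by two types of Gaussian processes. arXiv:2310.00885, 2023.

\bibitem{ChibaTakabatake} K.~Chiba and T.~Takabatake. Asymptotically efficient estimation of ergodic rough fractional Ornstein--Uhlenbeck process under continuous observations. arXiv:2204.03271, 2022.

\bibitem{DavisSong} R.~A. Davis and L.~Song. Unit roots in moving averages beyond first order. \emph{Ann. Statist.}, 39:3062--3091, 2011.

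\bibitem{ElOmari} M.~El~Omari and S.~Nadarajah. Two approaches of estimation for a tempered fractional Brownian motion with drift. arXiv:2611.20023, 2026.

\bibitem{EsSebaiy} K.~Es-Sebaiy and M.~Es.Sebaiy. Estimating drift parameters in a non-ergodic Gaussian Vasicek-type model. arXiv:1909.06155, 2019.

\bibitem{Ginovyan} M.~S. Ginovyan. Asymptotic behavior of the variance of the BLUE for the mean of stationary processes. arXiv:2604.17705, 2026.

\bibitem{Hoffman} K.~Hoffman. \emph{Banach Spaces of Analytic Functions}. Prentice-Hall, 1962.

\bibitem{Jeganathan} P.~Jeganathan. Some asymptotic properties of risk functions when the limit of the experiment is mixed normal. \emph{Sankhy\=a Ser.~A}, 45:66--87, 1983.

\bibitem{LeCamYang} L.~Le~Cam and G.~L. Yang. \emph{Asymptotics in Statistics: Some Basic Concepts}. Springer, second edition, 2000.

\bibitem{LR19} S.~Lohvinenko and K.~Ralchenko. Maximum likelihood estimation in the non-ergodic fractional Vasicek model. \emph{Mod. Stoch. Theory Appl.}, 6:377--395, 2019.

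\bibitem{TFBM} M.~M. Meerschaert and F.~Sabzikar. Tempered fractional Brownian motion. \emph{Statist. Probab. Lett.}, 83:2269--2275, 2013.

\bibitem{MR24} Y.~Mishura and K.~Ralchenko. Asymptotic growth of sample paths of tempered fractional Brownian motions, with statistical applications to Vasicek-type models. \emph{Fractal Fract.}, 8(2):79, 2024.

\bibitem{MRD} Y.~Mishura, K.~Ralchenko, and O.~Dehtiar. Asymptotic properties of parameter estimators in Vasicek model driven by tempered fractional Brownian motion. arXiv:2406.02800, 2024.

\bibitem{PR25} O.~D. Prykhodko and K.~V. Ralchenko. Strongly consistent estimation of drift parameter in tempered fractional Ornstein--Uhlenbeck process. Abstract, International Conference of Young Mathematicians, Kyiv, 2025.

\bibitem{TXY} K.~Tanaka, W.~Xiao, and J.~Yu. Maximum likelihood estimation for the fractional Vasicek model. \emph{Econometrics}, 8(3):32, 2020.

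\bibitem{Vitale} R.~A. Vitale. An asymptotically efficient estimate in time series analysis. \emph{Quart. Appl. Math.}, 30:421--440, 1973.

\end{thebibliography}

\end{document}
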